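# How Many Bits of Information are Expensive to Learn with Membership Queries?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare exact learning of a finite concept class $\mathcal C$ with learning one *prescribed* bit, that is, the value of a given Boolean function of the target concept. Suppose that every single bit can be learned with $b$ queries. Proceeding bit by bit identifies the target with $b\lceil\log|\mathcal C|\rceil$ queries. We show that, when membership queries are available (alone or with equivalence queries), only $O(\log\log|\mathcal C|)$ bits have to be paid for in full: after $O(b\log\log|\mathcal C|)$ queries, every further bit costs at most one query. For constant $b$ this is optimal. It follows that the hardest bit and the VC-dimension determine the deterministic learning complexity up to a factor $O(\log\log|\mathcal C|)$. For randomized learners with membership queries alone, we obtain a constant factor at the price of an additive term $O(\log^5|\mathcal C|)$. For deterministic learners with equivalence queries alone, we exhibit concept and hypothesis classes with a polynomial gap. Only queries are counted, and computation is free.

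## 1 Introduction

In Angluin's model of exact learning [1], a learner has to identify a target concept from a known class $\mathcal C$ by asking queries. The classical bounds on the number of queries are stated in terms of certificates [12, 9, 10, 3], and they leave a gap of about $\log|\mathcal C|$. Later work replaced $\log|\mathcal C|$ by the Littlestone dimension, up to a logarithmic factor [6, 7]. In both forms, the upper bound is essentially the *product* of two lower bounds.

Simon [15] approached the problem through the cost of one bit. His halving game asks the learner to rule out half of a version space. He determined its complexity up to a constant factor. A factor $\log|\mathcal C|$ remains between halving and learning, and he asked whether it can be removed, at least for concrete classes.

For the halving game itself, most of this gap is unavoidable (Example 2.1). In that game, however, the learner may settle for whichever bit is cheapest. We therefore fix the bit in advance and call the cost of the hardest bit the *bit complexity*. The obvious bounds leave the same gap $\log|\mathcal C|$. We prove the following.

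- With membership queries, with or without equivalence queries, the cost of $O(\log\log|\mathcal C|)$ bits suffices to reach a version space on which *every* bit is available for one query. Hence the deterministic learning complexity is within a factor $O(\log\log|\mathcal C|)$ of the *sum* of the bit complexity and the VC-dimension. The upper bounds also hold for randomized learners.
- In the same models, the deterministic gap is constant for every class over $\{0,1\}^d$ whose learning complexity is $d^{\Omega(1)}$. For randomized learners with membership queries alone, the gap is constant for all classes, up to an additive term $O(\log^5|\mathcal C|)$.
- The number of expensive bits cannot be lowered in general. There are classes in which each bit costs at most two membership queries, but certain $k$ bits together cost at least $k+0.4\log\log|\mathcal C|$.
- Membership queries are essential. With equivalence queries alone and a suitable hypothesis class, the deterministic learning complexity can be $\Omega(t^{5/4})$ although the bit complexity and $\log|\mathcal C|$ are $O(t)$.

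The closest earlier work is by Arunachalam, Gilani and Mande [2]. They prove that, for *quantum* membership queries, learning and the hardest Boolean decision have the same complexity up to a constant factor. They also show that the randomized analogue is false. Our results limit the extent of this failure. We know of no earlier worst-case classical bound that improves on the bit-by-bit strategy by more than the logarithmic saving of Moshkov [12] and Hegedüs [9].

Our main tool represents a large set of concepts by a few of its members. This idea comes from $\varepsilon$-nets [8] and from the fingerprints of the container method [4, 14]. Other borrowed steps are credited where they occur.

Section 2 defines the bit complexity. Section 3 proves the main theorem, and Section 4 treats the two cases with a constant gap. Section 5 contains the lower bound. Section 6 deals with equivalence queries alone.

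## 2 Basic Definitions and Notations

Let $X$ be a finite instance space and let $\mathcal C\subseteq\mathcal H$ be classes of functions from $X$ to $\{0,1\}$. We put $n:=|\mathcal C|$ and assume $n\ge4$. The symbol $\log$ denotes the binary logarithm. A *sample* $S$ is a partial function from $X$ to $\{0,1\}$. For $V\subseteq\mathcal C$, let $V[S]$ be the set of concepts in $V$ that agree with $S$. A *$t$-cell* is a set $\mathcal C[S]$ with $S$ of size at most $t$.

A membership query (MQ) with instance $x$ returns the label $C_*(x)$ of the target concept. An equivalence query (EQ) with hypothesis $H\in\mathcal H$ returns "YES" if $H=C_*$, and otherwise an instance on which they differ. The set of allowed query types is $\mathcal Q$. The *version space* consists of the concepts that agree with all answers so far. After $t$ queries it is a $t$-cell, unless "YES" was returned.

**The Game for a Function.** Let $F$ be a function on $\mathcal C$, known to both players. The adversary secretly commits to a target $C_*$ and then answers all queries honestly. It sees the queries but not the learner's random bits. The game ends when $F$ is constant on the version space.

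Let $\mathrm D(F)$ be the optimal worst-case number of queries of a deterministic learner. Let $\mathrm R(F)$ be the optimal worst-case expected number of queries of a randomized learner. For injective $F$, these are the learning complexities $\mathrm{DLC}^{\mathcal Q}(\mathcal C,\mathcal H)$ and $\mathrm{RLC}^{\mathcal Q}(\mathcal C,\mathcal H)$ of [15].

**Bit Complexity.** A *bit* is a function $f:\mathcal C\to\{0,1\}$. We define
$$\mathrm{DBC}^{\mathcal Q}(\mathcal C,\mathcal H):=\max_f \mathrm D(f),\qquad \mathrm{RBC}^{\mathcal Q}(\mathcal C,\mathcal H):=\max_f \mathrm R(f).$$
Arguments are omitted when they are clear. We have
$$1\le\mathrm{DBC}\le\mathrm{DLC}\le\lceil\log n\rceil\cdot\mathrm{DBC},$$
and likewise for randomized learners. Two bits suffice to halve any set of at least two concepts, so the halving complexity of [15] is at most $2\,\mathrm{DBC}$.

**Example 2.1** Let $X=[m]\times[m]$ with $m\ge 2$, and let $\mathcal C=\mathcal H$ consist of the concepts with exactly one positive instance per row. Then $\mathrm{VCdim}(\mathcal C)=m$ and $\log n=m\log m$.

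Every set of at least two concepts can be halved with $m$ membership queries. Take its majority vote, with ties broken towards 0. If the vote vanishes on some row, query that row. Otherwise query its $m$ positive instances.

Nevertheless $\mathrm{DLC}^{EQ,MQ}\ge m(m-1)$, because the adversary can answer so that each query rules out at most one position in one row.

**Example 2.2** If every bit has the form $C\mapsto C(x)$, then $\mathrm{DBC}^{MQ}=1$ and $\mathrm{DLC}^{MQ}=\lceil\log n\rceil$. Thus an additive term is needed in any general improvement of the bit-by-bit bound.

## 3 Bit Complexity and Learning Complexity

Throughout, $\gamma:=16\ln n$.

**Definition 3.1** *Let $t\ge1$ and $0<\delta\le1/4$.*

1. *A set $A\subseteq\mathcal C$ is* free *if every partition of $A$ into two nonempty parts is induced by a single instance.*
2. *A set $W\subseteq \mathcal C$ is* $(t,\delta)$-pinned *by $P\subseteq W$ if $\gamma(|P|+1)\le\delta|W|$ and every $t$-cell containing $P$ omits at most $\delta|W|$ concepts of $W$.*
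3. *A set is* $(t,\delta)$-loose *if none of its subsets is $(t,\delta)$-pinned.*

Subsets of free sets are free, and subsets of loose sets are loose. On a free version space, any bit costs at most one membership query.

**Lemma 3.2** *Let $a:=64\,t\,\delta^{-2}\ln^2n$. Every nonempty $(t,\delta)$-loose set $W$ has a free subset of size at least $|W|/a$. Consequently, $\lceil a\rceil$ free sets cover at least half of $W$, and $W$ can be partitioned into at most $\lceil a\ln n\rceil+1$ free sets.*

**Proof** Put $w:=|W|$. If $w<4\gamma/\delta$, then $w\le a$ and a singleton suffices. Otherwise let $s:=\lfloor\delta w/\gamma\rfloor-1\ge\delta w/(2\gamma)$.

Draw $s$ concepts from $W$ independently and uniformly. They do not pin $W$, so they lie in a $t$-cell that omits more than $\delta w$ concepts of $W$. A fixed cell of this kind contains all the draws with probability at most $e^{-\delta s}$. Hence the $t$-cells have at least $e^{\delta s}$ different intersections with $W$.

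Let $d$ be the size of a largest free subset of $W$. A set shattered by the 1-cells is free. By Sauer's Lemma [13], the 1-cells therefore have at most $\sum_{i\le d}\binom wi\le n^{2d}$ intersections with $W$. So the $t$-cells have at most $n^{2dt}$. Thus $2dt\ln n\ge\delta s$, which gives $d\ge w/a$.

Removing a largest free subset $j$ times leaves at most $we^{-j/a}$ concepts. This proves the remaining claims. •

**Lemma 3.3** *Let $V\subseteq\mathcal C$, and let $N$ contain each concept of $V$ independently with probability $2\delta$. With probability at least $9/10$, the following holds for all $t\ge 1$: if a $t$-cell $E$ is disjoint from $N$, then $E\cap V$ is $(t,\delta)$-loose.*

**Proof** Every cell is an $n$-cell, since one labeled instance per excluded concept suffices. So we may assume $t\le n$.

For each pair $(t,P)$ such that $P$ pins some subset of $V$ with parameters $(t,\delta)$, fix *one* such subset $W_{t,P}$. The Chernoff bound gives
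$$\Pr\big[\,|N\cap W_{t,P}|\le\delta|W_{t,P}|\,\big]\le e^{-\delta|W_{t,P}|/4}\le n^{-4(|P|+1)} .$$
The sum over all pairs is at most $n\sum_{s\ge0}n^sn^{-4(s+1)}<1/10$.

Assume that none of these events occurs, and let $E$ be a $t$-cell. If some subset of $E\cap V$ is pinned by $P$, then $P\subseteq E$. Hence $E$ omits at most $\delta|W_{t,P}|$ concepts of $W_{t,P}$, and so it meets $N$. •

**Theorem 3.4** *Let $\mathcal Q=\{MQ\}$ or $\mathcal Q=\{EQ,MQ\}$. There is a deterministic learner that reaches a free version space with $O(\mathrm{DBC}\cdot\log\log n)$ queries. There is a randomized learner that does so with $O(\mathrm{RBC}\cdot\log\log n)$ expected queries.*

**Proof** To *locate* the target in a partition with $p$ parts, we learn the $\lceil\log p\rceil$ bits of the number of its part. Each bit is learned by a fresh run of an optimal strategy for that bit. An answer "YES" leaves a singleton, which is free, so we disregard this case.

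*Step 1: a random bit.* Apply Lemma 3.3 with $V=\mathcal C$ and $\delta=1/4$ to a uniformly random set and to its complement. This yields a bit $f$ such that, for all $t$, every $t$-cell on which $f$ is constant is $(t,1/4)$-loose.

Learn $f$. Let $t$ be the number of queries used, or 1 if none was used. The resulting version space $U_0$ is $(t,1/4)$-loose.

*Step 2: layers.* We define $U_0\supseteq U_1\supseteq\dots\supseteq U_r$ without asking queries. Put $\delta':=1/(64\gamma)$.

Suppose that $|U_i|\ge8\gamma$. By Markov's inequality, there is a set $N_i\subseteq U_i$ of size at most $|U_i|/(8\gamma)$ that satisfies the conclusion of Lemma 3.3 for $U_i$ and $\delta'$. Then $\gamma(|N_i|+1)\le|U_i|/4$. Since $U_i$ is not $(t,1/4)$-pinned by $N_i$, some $t$-cell $E_i\supseteq N_i$ omits more than a quarter of $U_i$. Put $U_{i+1}:=U_i\cap E_i$.

The construction stops with $|U_r|<8\gamma$ for some $r\le4\ln n$.

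*Step 3: finding the layer.* Locate the target among $U_r$ and the sets $U_i\setminus U_{i+1}$. If it lies in $U_r$, locate it among the members of $U_r$ and stop.

*Step 4: finding a free set.* Otherwise the target lies in $U_i\setminus E_i$ for a known $i$. Ask membership queries for the at most $t$ instances that define $E_i$. One answer contradicts $E_i$.

This answer defines a 1-cell $Z$ that contains the target and is disjoint from $E_i$, hence from $N_i$. Therefore $Z\cap U_i$ is $(1,\delta')$-loose. By Lemma 3.2, it has a partition into $O(\ln^5n)$ free sets. Locate the target in this partition.

Altogether we have learned $O(\log\log n)$ bits and asked at most $t$ further queries. In the deterministic case, $t\le\mathrm{DBC}$. In the randomized case, $E[t]\le\mathrm{RBC}+1$, and each fresh run has expected length at most $\mathrm{RBC}$ conditioned on the past. •

**Corollary 3.5** *If $MQ\in\mathcal Q$, then every $F:\mathcal C\to\{0,1\}^k$ satisfies*
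$$\mathrm D(F)\le k+O(\mathrm{DBC}\cdot\log\log n),\qquad \mathrm R(F)\le k+O(\mathrm{RBC}\cdot\log\log n).$$
*At most $k$ of the queries, asked at the end, depend on $F$.*

**Corollary 3.6** *If $MQ\in\mathcal Q$, then*
$$\max\{\mathrm{DBC},\tfrac17\mathrm{VCdim}(\mathcal C)\}\le\mathrm{DLC}\le\mathrm{VCdim}(\mathcal C)+O(\mathrm{DBC}\cdot\log\log n),$$
$$\mathrm{RBC}\le\mathrm{RLC}\le\mathrm{VCdim}(\mathcal C)+O(\mathrm{RBC}\cdot\log\log n).$$

**Proof** Binary search in a free set $A$ takes $\lceil\log|A|\rceil$ queries. Put $j:=\lfloor\log|A|\rfloor$ and name $2^j$ members of $A$ by the strings in $\{0,1\}^j$. The instances that induce the $j$ coordinates are shattered by $\mathcal C$, so $j\le\mathrm{VCdim}(\mathcal C)$. This gives the upper bounds.

Maass and Turán [11] showed that $\mathrm{VCdim}(\mathcal C)/7$ queries are necessary, even with membership queries and arbitrary hypotheses. •

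## 4 Bounds with a Constant Gap

We first consider instance spaces of ordinary size. The greedy ordering in the next proof is due to Moshkov [12] and Hegedüs [9].

**Theorem 4.1** *Let $MQ\in\mathcal Q$ and $b:=\mathrm{DBC}$. Then*
$$\mathrm{DLC}=O\left(b+\frac{b\,\log\log(4|X|)}{\log(2b)}\right).$$

**Proof** There are at most $(2|X|+1)^b$ $b$-cells, and a random bit is constant on a cell of size $u\ge1$ with probability $2^{1-u}$. So some bit is constant on no $b$-cell larger than $u_0:=b\log(2|X|+1)+2$. We learn this bit first.

Now let $V=\{C_1,\dots,C_u\}$ be the current version space and $g$ its majority vote. If $g$ can be asked as an equivalence query, one query halves $V$.

Otherwise, for $1\le j\le u$, simulate the optimal learner for the indicator function of $\{C_1,\dots,C_j\}$, answering all queries according to $g$. This produces a subsample $S_j$ of $g$, of size at most $b$, such that $V[S_j]$ is contained in $\{C_1,\dots,C_j\}$ or in $\{C_{j+1},\dots,C_u\}$. Take the least $j$ for which the first inclusion holds, and let $S_0$ be empty. Then $S:=S_{j-1}\cup S_j$ has size at most $2b$, and $V[S]\subseteq\{C_j\}$.

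Query the instances of $S$, always choosing one on which the largest number of remaining concepts disagree with $g$. If all answers agree with $g$, the target is identified. If the first disagreement occurs at query $i$, at most $u/\max\{2,i\}$ concepts remain, and we start a new phase.

Thus every phase except the last spends $O(b/\log(2b))$ queries per unit decrease of $\log|V|$. The total is at most $3b+O(b\log u_0/\log(2b))$. •

**Corollary 4.2** *Let $\alpha>0$ be fixed. If $MQ\in\mathcal Q$, $X=\{0,1\}^d$ and $\mathrm{DLC}\ge d^\alpha$, then $\mathrm{DLC}=\Theta(\mathrm{DBC})$, with a constant depending only on $\alpha$.*

**Proof** Theorem 4.1 first gives $b=\Omega(d^\alpha/\log(d+2))$. Hence $\log(d+2)/\log(2b)$ is bounded, and we apply the theorem again. •

For randomized learners, no assumption on $X$ is needed. A *decision tree* is a deterministic strategy with membership queries whose leaves carry outputs. Put $\ell:=\lceil\log n\rceil$. In the rest of this section, "pinned" and "loose" refer to the parameters $(\ell,1/12)$.

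**Lemma 4.3** *For every nonempty $V\subseteq\mathcal C$ there is a function $f:V\to\{0,1\}$ with the following property. If a decision tree disagrees with $f$ on $e$ concepts of $V$, then one can choose, for each leaf $a$, a loose set $L_a\subseteq V$ of concepts reaching $a$, such that $\sum_a|L_a|\ge|V|/4-e$.*

**Proof** Put $v:=|V|$. A *code* is a sequence of pairs $(P,y)$ with $P\subseteq V$ and $y\in\{0,1\}$. It is decoded as follows. Start with $R:=V$. For each pair in turn, let $\Omega$ be the first subset of $R$, in some fixed order, that is pinned by $P$. Assign the value $y$ to its members and remove it from $R$. The code is *valid* if $\Omega$ always exists. Concepts left in $R$ at the end get the value 0.

The sets $\Omega$ are disjoint, so a valid code satisfies $\sum(|P|+1)\le v/(12\gamma)$. Writing it as a string over $V\cup\{0,1\}$, we see that there are at most $(n+3)^{v/(12\gamma)}\le \exp(v/96)$ valid codes. A random $f$ is within Hamming distance $v/3$ of a fixed function with probability at most $\exp(-v/18)$. Fix $f$ at distance more than $v/3$ from all decoded functions.

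Given a tree, we turn it into a decision list as in [5]. At each node, declare *light* one child that receives at most half of the concepts of $V$ arriving there. Order the leaves depth-first, light child first, and ignore those not reached from $V$.

Let $U_a\subseteq V$ be the set of concepts reaching leaf $a$. Let $M_a\supseteq U_a$ be the cell defined by the light edges on the path to $a$. It is an $\ell$-cell, and it is disjoint from $U_{a'}$ for every later leaf $a'$.

We build a valid code by processing the leaves in order. While $U_a\cap R$ has a pinned subset, say pinned by $P$, append $P$ with the output of $a$ and update $R$ as the decoder does. When this is no longer possible, put $L_a:=U_a\cap R$. This set is loose.

A concept in $U_a\setminus L_a$ receives the tree's output, unless it was removed while an earlier leaf $a'$ was processed. In that case it lies in $\Omega\setminus M_{a'}$, where $\Omega$ is pinned by a subset of $M_{a'}$. At most $|\Omega|/12$ members of each $\Omega$ are of this kind. Therefore $v/3<e+\sum_a|L_a|+v/12$. •

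**Theorem 4.4** *For $\mathcal Q=\{MQ\}$,*
$$\mathrm{RBC}\le\mathrm{RLC}=O(\mathrm{RBC}+\log^5n).$$
*Moreover, if every bit can be computed with $q$ membership queries and error probability at most $1/3$, then the target can be identified with $O(q+\log^5n)$ membership queries and error probability at most $1/3$.*

**Proof** In both cases, every bit can be computed with error probability at most $1/32$ using $q'$ queries. Truncation gives $q'=O(\mathrm{RBC})$ in the first case, and repetition gives $q'=O(q)$ in the second.

Let $\mu$ be a distribution on $\mathcal C$. For $1\le i\le\ell+1$, put
$$V_i:=\{C:2^{-i}<\mu(C)\le2^{1-i}\}.$$
These sets carry at least half of the mass, so $\sum_i2^{-i}|V_i|\ge1/4$.

Let $f$ agree on each nonempty $V_i$ with the function from Lemma 4.3. Some decision tree of depth at most $q'$ has $\mu$-error at most $1/32$ for $f$. If it errs on $e_i$ concepts of $V_i$, then $\sum_i2^{-i}e_i\le1/32$.

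Lemma 4.3 provides loose sets $L_{a,i}$. By Lemma 3.2, at least half of each is covered by $O(\log^3n)$ free sets. The covered concepts have mass at least
$$\frac12\sum_i2^{-i}\left(\frac{|V_i|}4-e_i\right)\ge\frac1{64}.$$

Run the tree. At the leaf reached, perform binary search in each of its $O(\log^4n)$ free sets, obtaining one candidate per set. While two distinct candidates remain, eliminate one by a membership query. This uses $q'+O(\log^5n)$ queries and finds every covered target.

Since $\mu$ was arbitrary, the minimax principle [16] gives a randomized algorithm of the same cost that finds each target with probability at least $1/64$.

For bounded error, repeat it a constant number of times and eliminate candidates as above. For RLC, check each output $C$ by learning the bit "$C_*=C$", and repeat until the check succeeds. The expected number of trials is at most 64. •

## 5 A Lower Bound on the Number of Expensive Bits

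**Theorem 5.1** *Let $t,k\ge2$ and $q:=\lfloor(k-1)/\log(1+1/t)\rfloor$. There are a class $\mathcal C$ and a function $F:\mathcal C\to\{0,1\}^k$ such that, for $\mathcal Q=\{MQ\}$,*
$$\mathrm{DBC}\le t,\qquad \mathrm D(F)>q,\qquad\log\log|\mathcal C|\le q+O(\log(kt)).$$

**Proof** Put $m:=2^q$ and $R:=m(k+t+3)$. Let $\mathcal C$ be the disjoint union of layers $V_1,\dots,V_m$ with $|V_i|=R^i$. This gives the size bound. Let $V_{<i}$ be the union of the layers below $V_i$.

For each $C\in V_i$ and each $\sigma:V_{<i}\to\{0,1\}$, choose a vector $v(C,\sigma)\in\{0,1\}^t$ and a position $p(C,\sigma)\in[t]$. Also choose $F(C)\in\{0,1\}^k$. All choices are uniform and independent.

The instances are the pairs $(f,j)$ with $f:\mathcal C\to\{0,1\}$ and $j\in[t]$. For $C\in V_i$, let $\sigma$ be the restriction of $f$ to $V_{<i}$. Reset position $p(C,\sigma)$ of $v(C,\sigma)$ so that the vector has parity $f(C)$. The label $C(f,j)$ is the $j$-th entry of the result.

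The $t$ queries $(f,1),\dots,(f,t)$ reveal $f(C_*)$. Hence the concepts are distinct and $\mathrm{DBC}\le t$.

*Reduction to one layer.* Suppose that a complete decision tree of depth $q$ computes $F$. For $0\le i\le m$, classify its inner nodes $(f,j)$ by the restriction of $f$ to the first $i$ layers. There are fewer than $m$ inner nodes, so for some $i\ge1$ the classifications for $i-1$ and $i$ coincide. Within this tree, the restriction $\sigma$ of $f$ to $V_{<i}$ thus determines $f$ on $V_i$.

Replace each node label $(f,j)$ by $(\sigma,j)$, keep the outputs, and call the result an *$i$-skeleton*. Call a leaf *reachable* for $C\in V_i$ if one can reset position $p(C,\sigma)$ of $v(C,\sigma)$, once for each $\sigma$, so that the resulting answers lead to that leaf. In our skeleton, every $C\in V_i$ has a reachable leaf with output $F(C)$.

*Counting.* Fix any $i$-skeleton and any $C\in V_i$. A path that gives different answers to the same pair $(\sigma,j)$ ends in an unreachable leaf. Consider any other path. Let it involve $a_\sigma$ distinct positions for each $\sigma$, and put $d:=\sum_\sigma a_\sigma\le q$.

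The position $p(C,\sigma)$ is among these $a_\sigma$ positions with probability $a_\sigma/t$. So the leaf is reachable with probability
$$\prod_\sigma2^{-a_\sigma}\left(1+\frac{a_\sigma}t\right)\le2^{-d}\left(1+\frac1t\right)^q\le2^{-d}\,2^{k-1}.$$
The numbers $2^{-d}$ sum to 1, being the path probabilities when each pair receives an independent random answer. Hence some reachable leaf has output $F(C)$ with probability at most $1/2$. These events are independent for different $C\in V_i$.

There are at most $2^{m(|V_{<i}|+t+k)}$ $i$-skeletons, and $|V_i|\ge m(|V_{<i}|+t+k+1)$. Summing over skeletons and layers, the probability that some tree of depth $q$ computes $F$ is at most $m2^{-m}<1$. •

In these classes $\mathrm D(F)>(k-1)\,t\ln2$, so learning the $k$ bits one after the other is optimal up to a constant factor. Taking $t=2$ and using $1-\log(3/2)>0.41$, we obtain:

**Corollary 5.2** *For every sufficiently large $k$, there is a class with $\mathrm{DBC}^{MQ}\le2$ in which some $k$-bit function requires at least $k+0.4\log\log|\mathcal C|$ deterministic membership queries. In particular, reaching a free version space requires at least $0.4\log\log|\mathcal C|$ such queries.*

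## 6 Equivalence Queries Alone

**Theorem 6.1** *For every sufficiently large integer $\kappa$, there are classes $\mathcal C\subseteq\mathcal H$ with*
$$\log|\mathcal C|\le\kappa^4,\qquad \mathrm{DBC}^{EQ}(\mathcal C,\mathcal H)\le49\kappa^4,\qquad \mathrm{DLC}^{EQ}(\mathcal C,\mathcal H)>6\kappa^5 .$$

**Proof** In this proof we use the parameters
$$\ell:=24\kappa,\quad K:=\kappa^3,\quad t:=\ell K,\quad T:=\kappa t/4=6\kappa^5,\quad\eta:=t^{-8\kappa},\quad N:=\eta^{-4\kappa}.$$
Let $G:=[K]^\ell\times[N]\times[N]^\ell$, with elements $(s,\beta,z)$. Fixing $(s,\beta)$ gives a *block* of *type* $s$. There are at most $N^2$ blocks, and $\log|G|=O(\kappa^3\log\kappa)\le\kappa^4$.

*Hash functions.* For every function $a$ from the set of blocks to $\{0,1\}$, choose an independent uniformly random function $h_a:G\to\mathbb Z_t$. A *character* is a function
$$\chi=\exp\Big(\frac{2\pi \mathrm i}t\sum_au_ah_a\Big)$$
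in which at least one and at most $4\kappa$ of the coefficients $u_a\in\mathbb Z_t$ are nonzero. There are at most $2^{N^3}$ characters. Call $\chi$ *biased* on $W\subseteq G$ if its average over $W$ has modulus greater than $\eta$. We claim that the hash functions can be fixed so that:

(a) no character is biased on a block;

(b) at most $N^4$ characters are biased on any set of size at least $N^4$.

We use Hoeffding's inequality in the following form. The average of $w$ independent complex variables of modulus at most 1 deviates from its mean by more than $\eta$ with probability at most $4e^{-\eta^2w/4}$. A union bound gives (a) with probability $1-o(1)$.

For (b), put $r:=\eta^{-3}$. At most $(4\kappa rt)^{4\kappa}\le N^4$ characters can be formed from $4\kappa r$ given hash functions. So if (b) fails for a set of size $w$, there are $r$ characters biased on it, each involving a hash function absent from the preceding ones. For a fixed set and a fixed such sequence, successive conditioning bounds the probability by $(4e^{-\eta^2w/4})^r$. Finally,
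$$\sum_{w\ge N^4}|G|^w\,2^{N^3r}\big(4e^{-\eta^2w/4}\big)^r=o(1).$$

*Questions.* A *question* is a family of subsets of $G$, called its *answers*, whose union is $G$. We use two kinds.

- The *reduction question* $(i,\tau,f)$ has $i\in[\ell]$, $\tau\in[K]$ and $f:G\to\{0,1\}$. Its answers are all $Y\subseteq G$ such that, for each block $B$ with $s_i=\tau$, either $f$ or $z_i$ is constant on $Y\cap B$.
- The *hash question* $(a,j)$ has the negative answer $\{h_a\ne j\}$ and the positive answers $\{h_a=j,\,a=0\}$ and $\{h_a=j,\,a=1\}$.

*The classes.* Let $X$ be the power set of $G$. Each $c\in G$ is a concept, with $c(Y)=1$ if and only if $c\in Y$. The class $\mathcal H$ consists of these concepts and, for each question $Q$ and each $V\subseteq G$, the hypothesis given by
$$H_{Q,V}(Y)=1\iff|Y\cap V|>|V|/2\ \text{ and }\ Y\notin Q .$$

*Learning one bit.* Let $V$ be the current version space. A counterexample to $H_{Q,V}$ either halves $V$ or is an answer to $Q$ that contains the target. So equivalence queries simulate any sequence of questions with at most $\log|G|$ extra queries in total.

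To learn $f$, ask the $t$ questions $(i,\tau,f)$. Within each block, the version space now has constant $f$ or constant $z$. Hence $f$ coincides on the version space with a function $a$ of the block. The $t$ questions $(a,j)$ reveal its value. Thus $\mathrm{DBC}\le2t+\log|G|\le49\kappa^4$.

*The adversary.* Against a deterministic learner, the adversary need not commit to a target (see [15]). It answers a hypothesis $c\in\mathcal C$ by the instance $\{c\}$, which removes only $c$. It answers any other hypothesis $H_{Q,V}$ by an answer to $Q$.

It maintains a set of *active* types (initially all), a set $W_B\subseteq B$ for each block (initially $B$), and the intersection $D$ of its answers to hash questions (initially $G$). Let $\nu_s$ be the average of the uniform distributions on the $N$ sets $W_B$ of type $s$, and let
$$\nu:=K^{-\ell}\sum_{s\text{ active}}\nu_s .$$
The version space will contain all elements of $D$ in the support of $\nu$, except for at most $T$ individually removed concepts. After $\rho\le T$ rounds, the adversary ensures that
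$$|E_{\nu_s}[\chi]|\le(1+3\rho)\,\eta\quad\text{for all active } s\text{ and all characters }\chi. \tag{1}$$
By (a), this holds initially.

*Answering a hash question $(a,j)$.* If $\nu(D\cap\{h_a=j\})<(4/t)\,\nu(D)$, the answer is negative. Otherwise it is the positive answer that retains more of the $\nu$-mass of $D$. This does not affect (1).

*Answering a reduction question $(i,\tau,f)$.* The pair $(i,\tau)$ becomes *exhausted* at its $\kappa$-th use. First the adversary deactivates every type $s$ for which at least $\ell/2$ of the pairs $(i',s_{i'})$ are exhausted. Then it treats each active block with $s_i=\tau$ as follows:

- before the $\kappa$-th use, it splits $W_B$ into $p=2$ parts according to $f$;
- at the $\kappa$-th use, it splits $W_B$ into $p=N$ parts according to $z_i$;
- at later uses, it changes nothing.

After a split, $W_B$ is replaced by an *eligible* part, meaning one of size at least $\eta|W_B|/p$. The union of the active sets $W_B$ is then a legal answer, and the adversary gives it.

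It remains to choose the parts. Each block is split at most $\kappa\ell$ times, and fewer than $\ell/2$ of these splits have $p=N$. So every eligible part has size at least $N^{\ell/2}(\eta/2)^{\kappa\ell}\ge N^4$.

Let $\Phi$ consist of the indicator function of $D$ and all characters biased on some eligible part. By (b), $|\Phi|\le1+|G|N^4$. Choose the eligible parts independently, with probabilities proportional to their sizes. The ineligible parts make up at most an $\eta$-fraction of $W_B$. Hence, for $\varphi\in\Phi$, the expected new value of $E_{\nu_s}[\varphi]$ is within $2\eta$ of the old one.

Apply Hoeffding's inequality to the $N$ blocks of each affected type. Since $K^\ell|\Phi|\cdot4e^{-\eta^2N/4}<1$, some choice changes each of these values by at most $3\eta$. The adversary takes this choice. For an affected type, a character outside $\Phi$ automatically has new mean of modulus at most $\eta$. So (1) is preserved.

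*The version space stays large.* Let $y$ be the number of functions $a$ that have received a positive answer, and put $d:=t^y\nu(D)$. Initially $d=1$.

The set $D$ fixes the values of $y$ hash functions. As long as $y\le4\kappa$, Fourier expansion of this condition and (1) give
$$\nu_s(D)\le t^{-y}+(1+3T)\eta\le2t^{-y}$$
for every active $s$. In particular, $d\le2$. During this time, $d$ changes as follows.

- The first positive answer for a function $a$ at least doubles $d$. Later questions about the same $a$ leave $D$ unchanged.
- The negative answers together multiply $d$ by at least $(1-4/t)^T\ge e^{-2\kappa}$.
- The choices of parts subtract at most $3T\eta\,t^{4\kappa}\le e^{-3\kappa}$ in total.
- Deactivations subtract at most $2e^{-3\kappa}$ in total. Indeed, at most $T/\kappa=t/4$ pairs are ever exhausted, so a random type has at most $\ell/4$ exhausted coordinates on average. By Hoeffding's inequality, at most a fraction $e^{-\ell/8}=e^{-3\kappa}$ of the types is deactivated. Each costs at most $2K^{-\ell}$.

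Therefore $d\ge e^{-2\kappa}-3e^{-3\kappa}\ge e^{-2\kappa}/2$ throughout. Viewed as factors, the subtractions then have product at least $1-6e^{-\kappa}\ge1/2$. Hence
$$2^{y-1}e^{-2\kappa}\le d\le2 .$$
This shows that $y$ never reaches $4\kappa$, so the estimates hold for all $T$ rounds.

At the end, $\nu(D)\ge t^{-4\kappa}e^{-2\kappa}/2\ge\eta$. Every element has $\nu$-mass at most $N^{-4}$. The version space therefore still contains at least $\eta N^4-T>1$ concepts. •

We leave the following questions open.

- Is $\mathrm{DLC}^{MQ}=O(\mathrm{DBC}^{MQ}+\log|\mathcal C|)$? Corollary 5.2 concerns $k$-bit functions and free version spaces, and it does not exclude this.
- Our lower bound matches Theorem 3.4 for constant bit complexity. Is the full product $\mathrm{DBC}\cdot\log\log|\mathcal C|$ necessary when both factors grow?
- How large can the gap be for equivalence queries alone, and can it be polynomial when $\mathcal H=\mathcal C$?
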